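# A Short Proof of Asymptotic Strong Duality for the Partial *p*th Power Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a feasible integer program over a finite set, with positive constraint functions and right-hand sides, and raise its constraints to the $p$th power. Li and Sun showed that the Lagrangian duality gap then tends to zero as $p\to\infty$, and that an optimal primal-dual pair exists for all large $p$. We give a short proof that compares a dual optimum with one explicit multiplier. It uses no perturbation function, convex envelope or linear programming duality. The published statement also asserts that *every* noninferior optimal solution belongs to such a pair. A three-point example shows that this is false. By a separate argument we prove that one fixed noninferior optimal solution pairs with every dual optimum for all large $p$. The short proof also yields an explicit threshold for $p$.

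**Key words:** duality gap, integer programming, optimal primal-dual pair, $p$th power Lagrangian

## 1. Introduction

Let $X\subset\mathbb Z^n$ be finite, let $f,g_1,\dots,g_m$ be real functions on $X$, and consider

$$
(P)\qquad \min\{f(x)\mid g_i(x)\le b_i,\ i=1,\dots,m,\ x\in X\}.
$$

Write $S$ for the feasible set, $S^*$ for the set of optimal solutions, $f^*$ for the optimal value, and $g=(g_1,\dots,g_m)^T$. The following is in force throughout.

ASSUMPTION 1. *$S\ne\emptyset$, and for each $i$ we have $b_i>0$ and $g_i>0$ on $X$.*

For $p>0$, replacing each constraint by $g_i(x)^p\le b_i^p$ leaves $S$ unchanged. The Lagrangian, dual function and dual value of this *partial $p$th power reformulation* are

$$
L_p(x,\lambda)=f(x)+\sum_{i=1}^m\lambda_i\big(g_i(x)^p-b_i^p\big),\qquad
d_p(\lambda)=\min_{x\in X}L_p(x,\lambda),\qquad
\theta(p)=\max_{\lambda\ge0}d_p(\lambda).
$$

Since $L_p(x,\lambda)\le f(x)$ for $x\in S$ and $\lambda\ge0$, we have weak duality:

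$$
\theta(p)\le f^*. \tag{1}
$$

The maximum defining $\theta(p)$ is attained, because it is the value of the feasible and bounded linear program

$$
\max\{r\mid r\le L_p(x,\lambda)\ \text{ for all }x\in X,\ \ \lambda\ge 0\}. \tag{2}
$$

A multiplier $\lambda\ge0$ *generates* $x$ if $L_p(x,\lambda)=d_p(\lambda)$. It is a *dual optimum* if $d_p(\lambda)=\theta(p)$. If a dual optimum $\lambda$ generates $x^*\in S^*$, then $(x^*,\lambda)$ is an *optimal primal-dual pair*. A solution $x^*\in S^*$ is *noninferior* if no $x\in S^*$ has $g(x)\le g(x^*)$ and $g(x)\ne g(x^*)$. For optimal solutions, this is equivalent to the definition that Li and Sun (2006a) give in terms of the perturbation function.

Power transformations were used to close duality gaps in continuous problems by Li (1995), and in integer problems by Li and White (2000) and Li and Sun (2000). Other nonlinear Lagrangians for bounded integer programs appear in Sun and Li (2000) and Xu et al. (2005). The reformulation above is due to Li and Sun (2006a). Their main result, Theorem 7, makes three assertions for an arbitrary number of constraints:

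1. For large $p$, a dual optimum generates a feasible point.
2. The dual value $\theta(p)$ tends to $f^*$.
3. For large $p$, an optimal primal-dual pair exists.

Their proof analyzes the corner points of the perturbation function and identifies $\theta(p)$ with a value of its convex envelope through linear programming duality. It then studies the limits of the weights representing that value. This is the only proof known to us, although we have not been able to compare the treatment in their monograph (Li and Sun (2006b)).

The third assertion is printed in a stronger form, namely that *any* noninferior optimal solution belongs to a pair once $p$ is large. The published argument produces only *some* such solution for each large $p$, and the stronger form is false.

EXAMPLE 1.

$$
\min\{-x_1-x_2\mid x_1\le2,\ x_2\le2,\ x\in X\},\qquad X=\{(1,2),(2,1),(3,1)\}.
$$

Both $(1,2)$ and $(2,1)$ are noninferior optimal solutions, and $f^*=-3$. The infeasible point $(3,1)$ has a smaller objective value, so all hypotheses of Li and Sun (2006a) hold. Put $\alpha=2^p-1$ and $\beta=3^p-2^p$. At the three points, in the order listed, $L_p$ equals

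$$
-3-\alpha\lambda_1,\qquad -3-\alpha\lambda_2,\qquad -4+\beta\lambda_1-\alpha\lambda_2 .
$$

Averaging the first and third values with weights proportional to $\beta$ and $\alpha$ gives

$$
d_p(\lambda)\le-3-\frac{\alpha(1+\alpha\lambda_2)}{\alpha+\beta},
$$

with equality at $\lambda=(1/(\alpha+\beta),0)$. Hence $\theta(p)<-3$, and every dual optimum has $\lambda_2=0$. At a dual optimum, therefore, $L_p((2,1),\lambda)=-3>\theta(p)$. So $(2,1)$ belongs to no optimal primal-dual pair, for any $p>0$.

Our aim is a direct proof of the theorem with this one necessary correction. The ingredients are familiar. Our multiplier has the weights $b_i^{-p}$ of the $p$-norm surrogate constraint of Li (1999). Exactness of a large penalty is well known in integer programming (see, e.g., Boland and Eberhard (2015)). Moving along a segment is the standard way to test a max-min optimum. What we add is the observation that a single multiplier, which need not be dual optimal, forces every dual optimum to generate an optimal solution.

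Section 2 contains the whole proof. Section 3 shows how much of the printed third assertion can be retained. Section 4 computes a threshold for $p$, and Section 5 concludes.

## 2. Asymptotic Strong Duality and Primal-Dual Pairs

Since $X$ is finite, every sufficiently small $\varepsilon>0$ satisfies

$$
f(x)\ge f^*+\varepsilon\qquad\text{for all }x\in S\setminus S^*. \tag{3}
$$

For such an $\varepsilon$, define $\mu=\mu(p,\varepsilon)$ by $\mu_i=\varepsilon/(m\,b_i^p)$, $i=1,\dots,m$.

LEMMA 1. *Let $\varepsilon>0$ satisfy (3). For all sufficiently large $p$,*

$$
L_p(x,\mu)\ge f^*-\varepsilon\quad(x\in S^*),\qquad\quad L_p(x,\mu)>f^*\quad(x\in X\setminus S^*). \tag{4}
$$

*Proof.* We have

$$
L_p(x,\mu)=f(x)-\varepsilon+\frac{\varepsilon}{m}\sum_{i=1}^m\Big(\frac{g_i(x)}{b_i}\Big)^p. \tag{5}
$$

The sum is positive, which together with (3) settles every $x\in S$. For each of the finitely many $x\notin S$, some ratio exceeds 1, so the sum tends to infinity with $p$. □

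THEOREM 1. *Under Assumption 1, there is $\bar p\ge1$ such that the following hold.*

(i) *For $p\ge\bar p$, every dual optimum generates a feasible point of $(P)$.*

(ii) $\lim_{p\to\infty}\theta(p)=f^*$.

(iii) *For $p\ge\bar p$, every dual optimum forms an optimal primal-dual pair with some noninferior optimal solution of $(P)$.*

*Proof.* By (4) and (1), $f^*-\varepsilon\le d_p(\mu)\le\theta(p)\le f^*$ for large $p$. As $\varepsilon$ can be arbitrarily small, (ii) follows.

Now fix $\varepsilon$, and choose $\bar p\ge 1$ so that (4) holds for $p\ge\bar p$. Let $p\ge\bar p$, and suppose that a dual optimum $\lambda$ generates no point of $S^*$. For $0<t<1$, put $\lambda^t=(1-t)\lambda+t\mu\ge0$, so that

$$
L_p(x,\lambda^t)=(1-t)L_p(x,\lambda)+tL_p(x,\mu).
$$

If $x\in S^*$, this exceeds $\theta(p)$ for small $t$, because $L_p(x,\lambda)>\theta(p)$. If $x\notin S^*$, it exceeds $\theta(p)$ for every $t$, because $L_p(x,\lambda)\ge\theta(p)$ and $L_p(x,\mu)>f^*\ge\theta(p)$. Since $X$ is finite, $d_p(\lambda^t)>\theta(p)$ for small $t$, a contradiction.

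Thus $\lambda$ generates some $x\in S^*$, which proves (i). Among the points $x'\in S^*$ with $g(x')\le g(x)$, let $x^*$ minimize $\sum_i g_i(x')$. Then $x^*$ is noninferior and $L_p(x^*,\lambda)\le L_p(x,\lambda)$, so $\lambda$ also generates $x^*$. This proves (iii). □

## 3. Choice of the Primal Solution

Nothing in this section is needed for Theorem 1. We give three valid replacements for the assertion refuted by Example 1. The first is immediate, since $L_p(x,\lambda)$ depends on $x$ only through $f(x)$ and $g(x)$.

COROLLARY 1. *Suppose that all noninferior optimal solutions have the same vector $g(x)$, as happens when $m=1$ or the optimal solution is unique. Then for $p\ge\bar p$ each of them forms an optimal primal-dual pair with every dual optimum.*

Next, the solution in Theorem 1 (iii) can always be chosen independently of $p$ and of the dual optimum. Here we use linear programming duality, together with the eventual-sign argument of asymptotic linear programming (Jeroslow (1973); see also Hasfura-Buenaga et al. (2005)).

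THEOREM 2. *There is a noninferior optimal solution $x^*$ such that, for all sufficiently large $p$, every dual optimum generates $x^*$.*

*Proof.* The linear programming dual of (2) is

$$
\theta(p)=\min\Big\{\sum_{x\in X}\nu_xf(x)\ \Big|\ \nu\ge0,\ \sum_{x\in X}\nu_x=1,\ \sum_{x\in X}\nu_xg_i(x)^p\le b_i^p,\ i=1,\dots,m\Big\}. \tag{6}
$$

Its feasible set is a nonempty polytope. Each vertex is the unique solution of one of finitely many square systems, obtained by imposing $|X|$ of the constraints as equations. By Cramer's rule, the signs of finitely many fixed polynomials in the numbers $g_i(x)^p$ and $b_i^p$ determine which systems are nonsingular and which of their solutions are feasible. They also determine the supports of these solutions and the ordering of their objective values.

As a function of $p$, each such polynomial is a finite sum $\sum_k a_ks_k^p$ with distinct $s_k>0$. It either vanishes identically or eventually has the sign of the nonzero term with the largest base. Consequently, for all large $p$, problem (6) has an optimal solution $\nu=\nu(p)$ whose support $T$ does not depend on $p$.

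By (6),

$$
\sum_{x\in T}\nu_xL_p(x,\lambda)\le\theta(p)\le f^*\qquad\text{for all }\lambda\ge0. \tag{7}
$$

Taking $\lambda=\mu$ and using (4), we see that $T$ contains a point $x\in S^*$. If $\lambda$ is a dual optimum, then $L_p(\cdot,\lambda)\ge\theta(p)$ on $X$, so by (7) $\lambda$ generates every point of $T$. Finally, pass from $x$ to a noninferior $x^*$ as in the proof of Theorem 1. That choice depends on neither $p$ nor $\lambda$. □

Lastly, every noninferior optimal solution is generated by some multiplier for large $p$, though not necessarily by a dual optimum. Call $\bar x\in X$ *efficient* if $f(x)\le f(\bar x)$ and $g(x)\le g(\bar x)$, with $x\in X$, force equality in both. Noninferior optimal solutions are efficient.

COROLLARY 2. *For all sufficiently large $p$, every efficient point is generated by some multiplier.*

*Proof.* As $X$ is finite, it suffices to treat one efficient point $\bar x$. Changing $b$ only adds a constant to $L_p(\cdot,\lambda)$, so we may take $b=g(\bar x)$. Then $\bar x\in S^*$, and $g=b$ on $S^*$. Hence $L_p(\cdot,\mu)=f^*$ on $S^*$, while $L_p(\cdot,\mu)>f^*$ elsewhere by Lemma 1. □

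This also recovers Theorem 6 of Li and Sun (2006a). Their corner points are the pairs $(g(\bar x),f(\bar x))$ with $\bar x$ efficient. Take powers of vectors coordinatewise. If $\mu$ generates $\bar x$, the affine function $y\mapsto f(\bar x)-\mu^T(y-g(\bar x)^p)$ lies below the perturbation function $y\mapsto\min\{f(x)\mid g(x)^p\le y,\ x\in X\}$ and meets it at $g(\bar x)^p$. So the perturbation function agrees there with its convex envelope.

## 4. Threshold Value of *p*

Suppose that $S^*\ne S\ne X$, and set

$$
\delta=\min_{x\in S\setminus S^*}f(x)-f^*,\qquad
\Delta=f^*-\min_{x\in X}f(x),\qquad
\rho=\min_{x\in X\setminus S}\ \max_i\frac{g_i(x)}{b_i}>1 .
$$

THEOREM 3. (i) *If $\rho^p>m(1+\Delta/\delta)$, every dual optimum generates a noninferior optimal solution.*

(ii) *Given $m\ge1$, $\delta,\Delta,p>0$ and $\rho>1$ with $\rho^p<m(1+\Delta/\delta)$, there is a problem with these parameters in which no multiplier generates an optimal solution.*

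*Proof.* (i) Take $\varepsilon=\delta$. For $x\notin S$, (5) gives

$$
L_p(x,\mu)\ge f^*-\Delta-\delta+\delta\rho^p/m>f^*.
$$

Thus (4) holds, and this is all that the proof of Theorem 1 (iii) requires of $p$.

(ii) Choose $\alpha$ with $\delta/(\delta+\Delta)<\alpha<\min\{1,m/\rho^p\}$, and then $\eta\in(0,1)$ with $\alpha\rho^p/m+\eta^p\le1$. Let $X=\{0,1,\dots,m+1\}$ and $b=(1,\dots,1)^T$. Put

$$
f(0)=0,\qquad f(1)=\dots=f(m)=-\Delta,\qquad f(m+1)=\delta .
$$

Let $g_i(0)=1$, $g_i(i)=\rho$, and $g_i=\eta$ at all other points. This problem has the prescribed parameters, and $S^*=\{0\}$.

Give weight $\alpha/m$ to each of the points $1,\dots,m$ and weight $1-\alpha$ to the point $m+1$. The average of each $g_i^p$ is at most 1, and the average of $f$ is $\delta-\alpha(\delta+\Delta)<0$. Hence $d_p(\lambda)<0=L_p(0,\lambda)$ for every $\lambda\ge0$. □

## 5. Concluding Remarks

Primal feasibility, asymptotic strong duality and the existence of an optimal primal-dual pair all follow from the two inequalities (4) for one explicit multiplier. The threshold obtained in this way cannot be lowered in terms of $m$, $\rho$ and $\Delta/\delta$. The only part of Li and Sun's Theorem 7 that we have not proved is the claim that an arbitrary noninferior optimal solution belongs to a pair, and Example 1 shows that this claim fails already with two constraints.
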